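\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Omitted Disc Can Be a Halting Problem: Falsifiability at Unbounded Horizon Is Undecidable in Planar Patch Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampling gate catches a world model that omits a freeze mode only if some rollout lands in the mode. Aguilar Mart\'in proved that a rule which is wrong only beyond the reach of rollouts is both unfalsifiable and harmless, and proposed to determine beforehand, from the instrument alone, whether the evidence can identify a rule. We show that no algorithm does this in general, even on that paper's planar plant with its default constants and with discs as the only patches. We work in exact arithmetic, leave the horizon unbounded, and allow finitely many overlapping closed discs with real algebraic centres and radii. We construct one fixed field, one omitted disc, and a computable placement of two further discs for each integer $n$. If a fixed universal program runs forever on $n$, no action sequence ever lands in the omitted disc. If it halts, long uniform-random rollouts land there with positive probability, and enough of them identify the disc to any tolerance. Falsifiability is therefore $\Sigma^0_1$-complete, and a positive rarity has no computable lower bound. For an exact planner and a fixed two-level reward, no algorithm separates danger $0$ at every horizon from danger above $0.95$ at all long horizons.

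The difficulty is that the mover chooses its own thrust and the free space is open, so it can always deviate from an intended computation. We store a number as an angle, transform it by four-bar linkages that arise from the constant thrust magnitude, and arrange the discs so that every deviation forces a larger clearance later. Since the clearance is bounded, the accumulated error stays small for a run of any length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{omitted} priced the risk of accepting a synthesized world model on sampled rollouts. If a fixed model omits a mode that a random rollout meets with probability $r$, the expected loss at gate size $N$ is $\mathrm{play\_cost}\times(1-r)^N$. That paper also isolated a benign case: under freeze semantics, a rule that differs from the truth only where no rollout can go passes every gate and costs nothing at play. A clean sample can therefore mean that the error is out of reach, or that it is reachable, rare and expensive. To separate the two, the paper asks whether rollouts can get to the far side of the mode. It answers the question for a disc, a square and a slab, and describes identifiability as computable in advance. A sequel settles the corresponding question for a ring \citep{enclosed}.

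We ask how far this can be extended. Suppose the analyst is handed complete descriptions of the truth and the model, and the two differ by one disc. Can the sufficient condition for unfalsifiability be improved to a test that always returns the answer?

If the horizon is unbounded and the field may contain many discs, it cannot. For arbitrary programs this would follow from Rice's theorem. Here the dynamics are one fixed linear integrator, and the only branch in the code tests whether a point lies in one of finitely many discs.

The contributions fall into three groups.
\begin{enumerate}
\item \textbf{Undecidability on the original plant} (Section~\ref{sec:theory}). Whether an omitted disc has positive rarity at some horizon is $\Sigma^0_1$-complete, and whether it is identifiable within the class of discs is undecidable. Only two discs depend on the input. No computable budget of steps or of random rollouts finds every omitted disc that can be found.
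\item \textbf{Exact computation from strict inequalities} (Sections~\ref{sec:block}--\ref{sec:proof}). A halting computation is carried out by an open set of start points and action sequences, and no action sequence imitates a halt that does not occur.
\item \textbf{The same dichotomy for the danger} (Section~\ref{sec:danger}). With an exact planner and a fixed two-level reward, the model that omits the disc is either harmless at every horizon, or usually accepted and almost completely exploited at all long horizons. Which case holds is undecidable.
\end{enumerate}

The scope is as follows. Arithmetic is exact, and the discs have real algebraic parameters and may overlap. As in the original instrument, a mode fires on the landing point only, so the mover can jump over a small disc. The construction relies on this. Section~\ref{sec:limitations} discusses these restrictions.

\section{The instrument}
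\label{sec:instrument}

\subsection{The patch field}

The plant is PatchField2D \citep{omitted} with $\mathrm{gain}=3$, $\mathrm{drag}=0.3$ and $dt=0.1$. Identify the plane with $\mathbb C$, write $\ip pq=\operatorname{Re}(p\bar q)$, and measure lengths in units of $\mathrm{gain}\cdot dt^2$. Record the state as $(q^-,q)$, where $q$ is the position and $q-q^-$ is the velocity times $dt$. Put
\[
\lambda=1-\mathrm{drag}\cdot dt=0.97,\qquad \beta=1+\lambda .
\]
An action is a thrust $U$ with $|U|=1$, and its \emph{landing} is
\begin{equation}
q^+=\beta q-\lambda q^-+U. \label{eq:plant}
\end{equation}
The \emph{patches} are finitely many closed discs, and a point in none of them is \emph{free}. If $q^+$ is free, the next state is $(q,q^+)$. Otherwise the mover \emph{freezes} and the next state is $(q,q)$. An episode starts at rest, uniformly in a free square. Every step has length less than $1/(1-\lambda)<34$.

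\subsection{Rarity and identification}

One patch $D^*$ is distinguished, and the \emph{blind model} is the truth with $D^*$ removed. Gate rollouts use independent uniform thrusts. The \emph{rarity} $r_T$ is the probability that a gate rollout of $T$ steps has a landing in $D^*$.

A disc is \emph{consistent} with a sample if it reproduces every sampled transition when put in place of $D^*$. We call $D^*$ \emph{identifiable at horizon $T$} if, almost surely, the set of consistent centres and radii shrinks to the true pair as the number of rollouts grows. This is the large-sample form of the version-space criterion of \citet{omitted}.

\subsection{The program}

Given a finite list of positive fractions and a positive integer, repeatedly multiply the integer by the first fraction that yields an integer, and halt when there is none. \citet{conway} showed that such lists simulate register machines. In particular there is a fixed list whose set $H$ of halting inputs is $\Sigma^0_1$-complete. For $n\in H$ let $\tau(n)$ be the number of multiplications performed.

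Let $m$ be the product of the denominators in lowest terms. The residue $p$ of the current integer modulo $m$ determines whether the program halts and, if not, the fraction $Q_p$ that is applied. If $K$ is coprime to $m$, the run from $Kn$ is $K$ times the run from $n$.

\section{Theory: what cannot be computed in advance}
\label{sec:theory}

\begin{theorem}[an omitted disc encodes halting]
\label{thm:main}
For the plant \eqref{eq:plant} there are a finite family $\mathcal F$ of closed discs, a closed disc $D^*$, a start square, and a computable sequence $(\mathcal E_n)_{n\ge1}$ of pairs of closed discs, all with real algebraic parameters, with the following properties. In the field with patches $\mathcal F\cup\mathcal E_n\cup\{D^*\}$, the start square is free and $D^*$ meets no other patch. Moreover:
\begin{enumerate}
\item[(i)] If $n\notin H$, no action sequence of any length, from any start point, has a landing in $D^*$.
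\item[(ii)] If $n\in H$, then for all sufficiently large $T$ we have $r_T>0$ and $D^*$ is identifiable at horizon $T$. A landing in $D^*$ takes more than $\tau(n)$ steps, and $r_T\le 1000^{-\tau(n)-1}$ for every $T$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:block}--\ref{sec:proof}.

\begin{corollary}[no test and no budget]
\label{cor:undecidable}
For fields with real algebraic parameters, deciding whether $r_T>0$ for some $T$ is $\Sigma^0_1$-complete, and whether $D^*$ is identifiable at some horizon is undecidable. For the fields of Theorem~\ref{thm:main} there is no computable $B:\mathbb N\to\mathbb N$ such that, for all $n\in H$, some action sequence lands in $D^*$ within $B(n)$ steps. Nor is there one with $\sup_T r_T\ge 1/B(n)$ for all $n\in H$.
\end{corollary}

\begin{proof}
For fixed $T$, the start points and thrusts that produce a landing in $D^*$ form a semialgebraic set. It has positive measure exactly when it has nonempty interior, which is decidable \citep{tarski}. This gives membership in $\Sigma^0_1$, and the theorem gives hardness. In case (i) every disc contained in a patch is consistent with every sample, so $D^*$ is not identifiable. Either kind of $B$ would give a computable bound on $\tau$ and so decide $H$.
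\end{proof}

The bound on steps holds for every policy. It therefore covers adaptive gates, falsifiers, and gates that follow the planner.

One convention makes the construction algebraic. Once its integer parameters are fixed, each choice below selects a point of a nonempty semialgebraic set defined over the real algebraic numbers. Such a set contains an algebraic point, and we always select one.

\section{The mechanism: three discs carry one angle}
\label{sec:block}

We first find a four-step motion that can be rotated while its two endpoints stay fixed.

\begin{proposition}[a rotating motion]
\label{prop:shape}
There are $\alpha_0=\alpha_4=0$ and $\alpha_1,\alpha_2,\alpha_3$ of modulus less than $0.45$ such that the vectors $u_j=\alpha_{j+1}-\beta\alpha_j+\lambda\alpha_{j-1}$, $j=1,2,3$, have modulus $1$, and
\[
\alpha_1=a\in(0.42,0.43),\qquad \lambda\alpha_3=ia,\qquad w_1\alpha_1+\alpha_2+w_3\alpha_3=0
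\]
for some $w_1,w_3\in(0.28,0.4)$. Moreover $\gamma:=\arg(iu_1/u_3)\in(15^\circ,18^\circ)$.
\end{proposition}

\begin{proof}
Start from the unscaled triple $(\lambda,\,-X-iY,\,i)$, for which
\[
u_1=-(X+\beta\lambda)-iY,\quad u_2=\lambda^2+\beta X+i(1+\beta Y),\quad u_3=-\lambda X-i(\beta+\lambda Y).
\]
With $R=X^2+Y^2$ we have, exactly,
\begin{align*}
|u_1|^2-|u_3|^2&=0.0591\,(R-3.8809)+3.8218\,(X-Y),\\
|u_2|^2-|u_1|^2&=2.8809\,R-0.114654\,X+3.94\,Y-1.766246 .
\end{align*}
Consider the parallelogram $0.05\le X-Y\le0.06$, $0.29\le Y\le0.31$, on which $0.199<R\le0.233$. The first expression is negative where $X-Y=0.05$ and positive where $X-Y=0.06$. The second is below $-0.06$ where $Y=0.29$ and above $0.06$ where $Y=0.31$. By the Poincar\'e--Miranda theorem they have a common zero. There the common modulus of the $u_j$ lies in $(2.269,2.302)$. Dividing by it gives the $\alpha_j$, with $w_1=X/\lambda$ and $w_3=Y$. Finally
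\[
\gamma=\arctan\frac{Y}{X+\beta\lambda}+\arctan\frac{\lambda X}{\beta+\lambda Y},
\]
and the two terms lie in $(7^\circ,8^\circ)$ and $(8^\circ,10^\circ)$.
\end{proof}

\begin{definition}[blocks]
Put $h_j=(1-\lambda^j)/(1-\lambda)$. The \emph{block} with initial point $P$ and velocity $v$ has \emph{centres} $c_j=P+h_jv$ for $0\le j\le4$. Its \emph{pivots} are $c_0$ and $c_4$. Its \emph{guides} are the closed discs $|q-c_j|\le|\alpha_j|$ for $j=1,2,3$.
\end{definition}

The centres satisfy \eqref{eq:plant} with zero thrust. Hence for every unit $z$ the positions $c_j+z\alpha_j$ satisfy \eqref{eq:plant} with the unit thrusts $zu_j$. We call this the \emph{ideal passage} with \emph{reading} $z$. It touches all three guides, whereas a real passage must stay strictly outside them. The next proposition relates that clearance to the offsets at the pivots.

Fix $\rho=10^{-3}$. For positions $c_j+y_j$ define the reading $\hat z=y_1/|y_1|$, the excesses $e_j=|y_j|^2-|\alpha_j|^2$ for $j=1,2,3$, and $\sigma=|y_0|+|y_4|+\sum_j|e_j|$.

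\begin{proposition}[clearance is paid for at the pivots]
\label{prop:stress}
There are positive constants $\mu_1,\mu_3,\nu_1,\nu_2,\nu_3$ with the following property. Suppose that $|y_{j+1}-\beta y_j+\lambda y_{j-1}|=1$ for $j=1,2,3$, and that all five positions are within $\rho$ of one ideal passage. Then $y_j=\hat z\alpha_j+O(\sigma)$ and
\begin{equation}
\sum_{j=1}^3\nu_je_j=-2\lambda\mu_1\ip{\hat zu_1}{y_0}-2\mu_3\ip{\hat zu_3}{y_4}+O(\sigma^2), \label{eq:stress}
\end{equation}
with absolute implied constants.
\end{proposition}

\begin{proof}
The first thrust equation gives $|y_2-\beta y_1|^2=1+O(\sigma)$, hence $\ip{y_1}{y_2}=\ip{\alpha_1}{\alpha_2}+O(\sigma)$. The oriented angle from $y_1$ to $y_2$ is within $1^\circ$ of that from $\alpha_1$ to $\alpha_2$, which is more than $30^\circ$ from any multiple of $180^\circ$. The two angles therefore differ by $O(\sigma)$. The third thrust equation treats $y_2,y_3$ in the same way. So $y_j=\hat z\alpha_j+O(\sigma)$.

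Set
\[
\mu_1=\frac{w_1}{\beta}+w_1w_3,\qquad \mu_2=-\frac{w_1w_3}{\lambda},\qquad \mu_3=\frac{w_3}{\lambda\beta}+\frac{w_1w_3}{\lambda^2}.
\]
With these weights all cross terms cancel in
\begin{multline}
\mu_1|y_2-\beta y_1|^2+\mu_2|y_3-\beta y_2+\lambda y_1|^2+\mu_3|\lambda y_2-\beta y_3|^2\\
+|w_1y_1+y_2+w_3y_3|^2=\sum_{j=1}^3\nu_j|y_j|^2, \label{eq:identity}
\end{multline}
and the remaining coefficients are
\begin{align*}
\nu_1&=\beta w_1+w_1^2+(\beta^2-\lambda)w_1w_3,\\
\nu_2&=1+(w_1+\lambda w_3)/\beta-(\lambda+1/\lambda)w_1w_3,\\
\nu_3&=\beta w_3/\lambda+w_3^2+(\beta^2-\lambda)w_1w_3/\lambda^2 .
\end{align*}
They are positive because $0<w_1w_3<0.16$. For the given positions, the four squares on the left of \eqref{eq:identity} equal, up to $O(\sigma^2)$,
\[
1-2\lambda\ip{\hat zu_1}{y_0},\qquad 1,\qquad 1-2\ip{\hat zu_3}{y_4},\qquad 0 .
\]
Subtracting \eqref{eq:identity} evaluated at $(\alpha_1,\alpha_2,\alpha_3)$ gives \eqref{eq:stress}.
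\end{proof}

The $\nu_j$ all have the same sign, and this is why ordinary discs suffice. With mixed signs, one of the guides would have to be the exterior of a disc.

\section{Arithmetic: consecutive blocks form a four-bar linkage}
\label{sec:joints}

Put $\Lambda=\lambda^4=0.885\ldots$. A block with velocity $v$ may be followed by a block that starts at its last pivot and has velocity $\Lambda v+C$. Let the two readings be $z$ and $z'$. We call $A=iaz$ the \emph{crank} of the first block, and put $B=az'$. By \eqref{eq:plant}, the thrust needed to join the two ideal passages is $C+A+B$. They can be joined exactly when
\begin{equation}
|C+A+B|=1. \label{eq:joint}
\end{equation}
This is the equation of a four-bar linkage. The crank of the second block is $iB$.

\begin{definition}[joints and words]
A \emph{joint} consists of a vector $C$ with $|C|\le1$ and a solution $(A,B)$ of \eqref{eq:joint} with $|A|=|B|=a$, called its \emph{working} input and output. It is \emph{regular} if
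\[
\text{(R1) } C+A+B \text{ is not parallel to } B,\qquad
\text{(R2) } \arg(B/A)\not\equiv-\gamma \pmod{180^\circ}.
\]
A \emph{word} is a finite sequence of regular joints in which each working output is the next working input.
\end{definition}

Condition (R1) says that $B$ is a simple root of \eqref{eq:joint} on its circle. The joint then defines an analytic germ $A\mapsto B$, and a word \emph{realizes} the composite of its germs. Condition (R2) says that $zu_3$ and $z'u_1$ are not parallel, which we use in Section~\ref{sec:proof}.

A joint with $|C|=1$ and $B=-A$ is \emph{plain}. It is regular whenever $C$ is not parallel to $A$. It then multiplies the crank by $-i$, whatever $C$ is. Plain joints will let us steer the blocks without disturbing the data.

\begin{proposition}[M\"obius maps]
\label{prop:mobius}
The germ of any M\"obius transformation of the circle $|A|=a$, at any point, is realized by a word.
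\end{proposition}

\begin{proof}
Write $A=a\zeta$. For $|C|=1$ the second solution of \eqref{eq:joint} is $B=aR_C(\zeta)$, where
\[
R_C(\zeta)=-\frac{C+a\zeta}{a+\bar C\zeta},\qquad C+A+B=-\bar C\zeta\,R_C(\zeta).
\]
The map $R_C$ is an involution. It is the boundary map of the reflection of the hyperbolic disc that exchanges $0$ and $-aC$. Condition (R1) fails only for $\zeta=\pm C$, that is, for $R_C(\zeta)=\mp C$. Also $\arg(R_C(\zeta)/\zeta)=\pi+2\arg(a+C/\zeta)$ is strictly monotone in $\arg C$. So if either the input or the output is prescribed, the joint is regular for all but finitely many $C$.

Let $\mathcal M$ be the three-dimensional group of M\"obius transformations of the circle, and let $\Phi_k(C_1,\dots,C_k)=R_{C_k}\cdots R_{C_1}$. Rotating $C$ conjugates $R_C$ by a rotation about $0$. The derivative of this motion is the sum of the unit infinitesimal rotations about $0$ and $-aC$, which is a nonzero infinitesimal rotation about their hyperbolic midpoint $o_C$. Three infinitesimal rotations are linearly independent when their centres are not on one geodesic. Thus $\Phi_3$ has rank $3$ whenever $o_{C_3}$, $o_{C_2}$ and $R_{C_2}o_{C_1}$ are not on one geodesic. The last two points differ if $C_1\ne C_2$, and the first ranges over a circle, so this can be arranged.

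The group generated by the $R_C$ therefore has interior. It also contains a reflection, so it is $\mathcal M$. Since $R_C^2$ is the identity, the images of the $\Phi_k$ with $k\ge3$ cover $\mathcal M$. By analyticity each of these maps is a submersion on an open dense set. The tuples that form a word starting at a given $\zeta$ are also open and dense. Hence the transformations realized by words starting at $\zeta$ include an open dense subset $\mathcal S$ of $\mathcal M$. Given $g\in\mathcal M$, those realized by words ending at $g(\zeta)$ likewise include an open dense set $\mathcal S'$. Choose $g_1\in\mathcal S$ with $gg_1^{-1}\in\mathcal S'$ and concatenate the two words.
\end{proof}

We represent a \emph{value} $x\in\mathbb R\cup\{\infty\}$ by the crank
\[
[x]=a\,\frac{x+i}{x-i},\qquad [\infty]=a .
\]
Proposition~\ref{prop:mobius} supplies every real fractional linear map of $x$, in particular subtraction and multiplication by constants. Repeated subtraction of $m$ finds the residue of an integer but destroys the integer. The next proposition first saves a copy of it in the fractional part.

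\begin{proposition}[saving and restoring a number]
\label{prop:copy}
There are an algebraic function $\psi$, analytic at $\infty$ with $\psi(\infty)=0$, and a germ $\varphi$ at $0$, such that $\varphi(\psi(x))=x$ near $\infty$. Both $\varphi$ and the germ $\chi(x)=x+\psi(x)$ at $\infty$ are realized by words.
\end{proposition}

\begin{proof}
Take $C=1-a-ia$, which has modulus less than $1$. Using $C+i[t]=1-a-2a/(t-i)$, one finds
\[
(t^2+1)(y^2+1)\bigl(\bigl|C+i[t]+[y]\bigr|^2-1\bigr)=-4aF(t,y),
\]
where
\[
F(t,y)=(t-a)y^2+2ay+(1-a)t^2+(1-2a)(t+1).
\]
At $t=a$ the roots in $y$ are $\infty$ and $y_*=-(1-a-a^2-a^3)/(2a)$, and both are simple. Let $Y_1(t)$ and $Y_2(t)$ be their respective continuations. Their sum is
\[
x:=Y_1(t)+Y_2(t)=-\frac{2a}{t-a},
\]
a M\"obius function of $t$. Put $\psi(x)=y_*-Y_2(t)$. Then $\chi(x)=Y_1(t)+y_*$. Up to M\"obius maps, $\chi$ is therefore the germ of the joint with vector $C$, input $i[a]$ and output $[\infty]$.

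At $(a,y_*)$ we have $\partial_tF=y_*^2+2a(1-a)+1-2a>0$, so $Y_2$ has an analytic local inverse. This inverse is the germ of the joint with the same vector, input $[y_*]$ and output $i[a]$. Composing it with M\"obius maps gives $\varphi$.

Both joints satisfy (R1) because their outputs are simple roots. From $a\in(0.42,0.43)$ we get $\arg(i[a])\in(223^\circ,225^\circ)$ and $\arg[y_*]\in(219^\circ,223^\circ)$. Modulo $180^\circ$, the angle $\arg(B/A)$ thus lies in $(-45^\circ,-43^\circ)$ for the first joint and in $(0^\circ,6^\circ)$ for the second. This gives (R2), and Proposition~\ref{prop:mobius} supplies the M\"obius maps.
\end{proof}

\section{The track: the blocks fit in the plane without interfering}
\label{sec:track}

A \emph{piece} is a chain of joints, each followed by its block. Forks and merges will have two chains. Pieces are attached to one another at \emph{ports}, which are blocks of velocity $7\omega$ with heading $\omega\in\{\pm1,\pm i\}$. The working cranks fix a working reading in every block. We call the positions of that ideal passage the block's \emph{stones}.

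Except in the pieces that implement words, all joints are plain, the working crank at each port is $[\infty]$, and every chain has a multiple of four blocks. Such a piece carries a value unchanged from port to port.

\paragraph{Steering.} Two plain joints $C,C'$ take the velocity $v$ to $v''=\Lambda^2v+d$, where $d=\Lambda C+C'$. If $4\le|v|\le8$ and $|v''-v|\le0.05$, the required $d$ satisfies $1-\Lambda<|d|<1+\Lambda$. There is then a unique solution with $C$ to the left of $d$, and $d\mapsto(C,C')$ is a local diffeomorphism. So every second velocity can be made to follow a given segment in this annulus, in any sufficiently large number of steps. The velocity in between lies within $1$ of $\Lambda v$. We call this \emph{steering} along the segment. An arbitrarily small perturbation of the intermediate velocities makes all the joints regular, since each has to avoid only two directions.

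\paragraph{The fixed pieces.} We use the following, with regular joints throughout.
\begin{itemize}
\item \emph{Turn.} Steer from $7\omega$ to $\pm7i\omega$.
\item \emph{Operation for a given regular joint.} From velocity $7$ apply that joint, then a plain joint with vector close to $1$, then steer back to $7$. Use a total number of blocks congruent to $2$ modulo $4$. The crank at the final port is then $(-i)(iB)=B$. A word is implemented by its operations in sequence.
\item \emph{Fork.} From velocity $7$, the two branches use the plain joints $\pm i$ and then plain joints close to $e^{\pm i\pi/4}$. This gives velocities close to $6.19\pm1.59i$, from which they steer to $\pm7i$.
\item \emph{Merge.} The two branches steer from $\mp7i$ to $7\mp i/\Lambda$ in a multiple of four blocks, and end at a common pivot. There the plain joints $\pm i$ lead to a common block of velocity $7\Lambda$. A common tail applies a plain joint close to $1$ and steers to $7$.
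\end{itemize}
In an operation, and in the tail of a merge, every velocity has real part above $3.3$. In a turn, and in each branch of a fork or merge, every velocity has component above $3.3$ along the bisector of the two headings, because $7\Lambda/\sqrt2-1>3.38$. Since $3.3\lambda^3>3$, consecutive centres advance by more than $3$ in the direction named.

\paragraph{The ramps.} The \emph{entry ramp} starts at rest at a point $s_0$ and applies the thrust $1$ seven times, visiting stones $s_j=s_{j-1}+h_j$. It then applies unit thrusts with
\[
\lambda U_8+U_9=7-ia-\lambda^2h_7=0.977\ldots-ia .
\]
Such thrusts exist, and neither is real, since the right side is not at distance $\lambda$ from $\pm1$ or at distance $1$ from $\pm\lambda$. The last step is $7-ia$. So the last two positions are the first two stones of an eastbound port with crank $[\infty]$. We call this port the \emph{initial block}.

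The final state is an invertible affine function of $(\sum U_k,\sum\lambda^{-k}U_k)$. Varying $U_1$ and $U_2$ changes the imaginary parts of these sums freely. Varying the nonreal $U_8$ and $U_9$ changes their real parts freely. The map from thrusts to the final state therefore has rank $4$.

The \emph{exit ramp} follows an eastbound port and applies the thrusts $1$ and $i$, visiting stones $s'$ and $s''$. The map from its two thrusts to its last position has rank $2$.

By the implicit function theorem we can fix $\rho_0\in(0,\rho/2)$ with the following two properties. From rest anywhere within $\rho_0$ of $s_0$, the mover can reach any pair of positions within $\rho_0$ of the first two stones of the initial block. From any pair within $\rho_0$ of the two stones preceding $s'$, it can land anywhere within $\rho_0$ of $s''$. In both cases the intermediate positions stay within $\rho/2$ of their stones.

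\paragraph{The circuit.} Draw a rectangle along the lines of a square grid, oriented clockwise. Its north-west corner is a merge whose other branch comes from the entry ramp. Its north-east corner is a fork whose other branch leads to the exit ramp. For each of finitely many given words, replace a portion of the north side by a smaller rectangle. This consists of a fork, two eastbound branches of which the upper one passes through the word, and a merge. All other corners are turns. On each lap the mover may thus apply or bypass each word, and may then leave.

\begin{proposition}[layout]
\label{prop:layout}
The pieces of this circuit can be connected by chains of plain joints, called \emph{wires}, so that:
\begin{enumerate}
\item[(a)] every joint vector in a wire makes an angle of at least $5^\circ$ with both coordinate axes;
\item[(b)] any two stones are more than $2.06$ apart, except for $s_0,s_1$, for $s_1,s_2$, and for the two stones that immediately follow the pivot of a fork.
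\end{enumerate}
\end{proposition}

\begin{proof}
A wire with heading $\omega$ has parameters $k\in\mathbb N$ and $v$ with $|v-7\omega|\le1$. Without any perturbation, it steers from $7\omega$ to $v$ in twenty equal steps, stays at $v$ for $2k$ steps, and returns in twenty. Each step uses two blocks and has $|d-1.514\,\omega|<0.27$. Hence $d$ is within $11^\circ$ of $\omega$, and $1.24<|d|<1.79$. By the law of cosines, $C$ and $C'$ make angles between $17^\circ$ and $54^\circ$ with $d$. This proves (a). Every velocity in the wire lies within $18^\circ$ of $\omega$ and has component above $4.3$ along it.

The displacement of the wire is $2kh_4(1+\Lambda)\bigl(v+\mathrm{err}(v)\bigr)$, where $\mathrm{err}$ is continuous and $|\mathrm{err}|\le1/(1+\Lambda)+O(1/k)$. Give the grid mesh $L$ and put each turn, fork, merge, word and ramp at a grid point. As $L\to\infty$, each grid edge of the circuit calls for a displacement $L\omega+O(1)$. Take $k$ to be the integer nearest to $L/(14h_4(1+\Lambda))$. The equation for $v$ becomes
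\[
v=7\omega-\mathrm{err}(v)+O(1/L).
\]
Since $1/(1+\Lambda)<0.54$, Brouwer's theorem gives a solution in $|v-7\omega|\le1$ for large $L$.

We turn to (b). By the bound on its directions, a wire stays within $\frac L2\tan18^\circ+O(1)$ of its grid edge. For large $L$ it therefore suffices to compare centres in one piece and the wires at its grid point. Two centres on the same straight stretch are more than $3$ apart along its heading. On a route through a turn, fork or merge, all steps advance along the bisector. Two centres of that route which are not on the same straight stretch are separated by a step that advances by more than $3$.

It remains to compare opposite branches. On the branches of a fork, the imaginary part of the velocity keeps its sign, because $1.5\Lambda>1$. The centres have heights $\pm1,\pm1.97,\dots$ relative to the pivot, increasing in modulus. On the branches of a merge, every second velocity has imaginary part of modulus at least $1/\Lambda$, so again the sign does not change. Read backwards from the pivot, the heights are $\pm\lambda^{-1},\pm(\lambda^{-1}+\lambda^{-2}),\dots$. In both cases centres on opposite branches are at least $2.97$ apart, except for the two next to the pivot.

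Stones are within $0.45$ of their centres, and $2.97-0.9>2.06$. The two exceptional stones of a merge have the same offset from their centres, so they are $2/\lambda>2.06$ apart. On the ramps, every step other than the first two of the entry ramp advances east by more than $2.9$.
\end{proof}

\section{Proof of the theorem: strict inequalities compute exactly}
\label{sec:proof}

\subsection{The range of a joint}

Consider a regular joint with working readings $z_*$ before it and $z'_*$ after it. Write its germ as $z'=G(z)$, and let $\ell\ge1$ be a Lipschitz constant for $G$ near $z_*$. By (R2) there is a unit vector $d$ with
\[
\ip{z_*u_3}{d}=0,\qquad \kappa:=\ip{z'_*u_1}{d}>0 .
\]
Put $c=\min(\nu_1,\nu_2,\nu_3,\lambda\mu_1)$. Choose a \emph{range} $\theta>0$ with
\begin{equation}
\theta\le\kappa\,\min\Bigl(\frac16,\ \frac{c}{28\mu_3\ell}\Bigr). \label{eq:range}
\end{equation}
By (R1) we may take it so small that $G$ is $\ell$-Lipschitz within $\theta$ of $z_*$, and
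\begin{equation}
|z'-G(z)|=O\bigl(\bigl||C+iaz+az'|-1\bigr|\bigr) \label{eq:implicit}
\end{equation}
whenever $|z-z_*|\le\theta$ and $|z'-z'_*|\le\theta$. For such $z,z'$, and for any $y$ within angle $2\theta$ of $d$,
\begin{equation}
|\ip{zu_3}{y}|\le3\theta|y|,\qquad \ip{z'u_1}{y}\ge\tfrac12\kappa|y| . \label{eq:wedge}
\end{equation}

A plain joint has $\ell=1$ and $\kappa=\sin\gamma$. In a wire the working cranks are parallel to the axes, so Proposition~\ref{prop:layout}(a) makes (R1) uniform. A single range $\theta_0$ therefore serves all wires, turns, forks and merges, \emph{whatever the words and the mesh}. The two joints at the pivot of a fork or merge have the same $d$ and $\kappa$. At the first pivot of the initial block, where there is no joint, we put $d=z'_*u_1$, $\kappa=1$ and $\theta=\theta_0$. The second inequality in \eqref{eq:wedge} still holds there.

\subsection{The words and the discs}

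For a large multiple $b$ of $m$ and a small $\epsilon\le1/4$, define the disjoint compact \emph{windows}
\[
I_\infty=[\,b+m-\tfrac14,\ \infty\,],\qquad I_p=[\,b+p-\epsilon,\ b+p+\epsilon\,]\quad(0\le p<m).
\]
The circuit has one word for $x\mapsto x-m$ at $\infty$, with window $I_\infty$. For each non-halting residue $p$ it has one word for
\[
x\longmapsto\chi\bigl(Q_p\,\varphi(x-b-p)\bigr)\quad\text{at }b+p,
\]
with window $I_p$. These words exist by Propositions~\ref{prop:mobius} and~\ref{prop:copy}, and each has working output $[\infty]$. The window of the exit is the union of the $I_p$ over the halting residues.

Every block receives a compact set of \emph{allowed} readings. On the wire leading into a word or the exit, these represent the values in its window. Inside a word they are the successive images of the window. Everywhere else they represent the values in $[b-1,\infty]$. We require that the allowed readings of each block lie within $\rho_0/2$ of its working reading, and within $\theta/2$ of the working reading of each adjacent joint. We also require that each word compute its stated map on its whole window.

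These requirements are met by choosing in the following order.
\begin{enumerate}
\item Choose the subtraction word, its operations and their ranges.
\item Take $b$ large. This handles that word and, because $\theta_0$ is uniform, all wires, turns, forks and merges.
\item Choose the other words, their operations and their ranges, and then take $\epsilon$ small.
\item Take $K\ge b$ coprime to $m$, so large that $|\psi(x)|\le\epsilon$ and $\varphi(\psi(x))=x$ for all $x\ge K$.
\item Lay out the circuit by Proposition~\ref{prop:layout}.
\end{enumerate}
One parameter $\eta>0$ remains, and we take it sufficiently small below. From here on, implied constants may depend on the circuit. They do not depend on $\eta$, on $n$, or on the length of a rollout.

The family $\mathcal F$ consists of three kinds of discs.
\begin{itemize}
\item The \emph{guides} of all blocks.
\item A \emph{wedge} at every pivot except the one preceding $s'$. It consists of two discs of radius $1/4$ through the pivot, tangent from outside to the two sides of the cone of half-angle $\theta$ about $d$. They miss the open cone. For small $\eta$, an offset of modulus at most $\eta$ that avoids both discs lies within angle $2\theta$ of $d$.
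\item The \emph{walls}. Take a closed ball containing every point within $40$ of a stone. Remove the open $\rho$-balls about the ramp stones, and the open $\eta$-neighbourhoods of all positions of ideal passages with allowed readings. Cover the compact remainder by finitely many discs of radius $\eta/2$ centred in it.
\end{itemize}
In the large ball, every free point lies within $\rho$ of a stone. The walls miss all points closer than $\eta/2$ to an allowed ideal position, and all points within $\rho/2$ of a ramp stone. Guides and wedge discs have diameter less than $1$, so each affects only its own stone.

Let $D^*$ be the closed disc of radius $\rho_0/2$ about $s''$. Let the start square have centre $s_0$ and side $\rho_0$. Then the square is free and $D^*$ meets no other patch.

Finally, let $z_0$ be the reading of the initial block that represents the value $\chi(Kn)$. The pair $\mathcal E_n$ consists of the discs of radius $1/4$ with centres $c_1+az_0-\frac14z_0e^{\pm i\pi/4}$, where $c_1$ belongs to the initial block. These centres are algebraic and computable from $n$. The two discs miss the open ray from $c_1+az_0$ in direction $z_0$. If $y_1=az_0+w$ with $|w|\le2\rho$ avoids them, then $\ip{w}{z_0e^{\pm i\pi/4}}>-2|w|^2$. This forces $\ip{w}{z_0}\ge|w|/2$, hence $e_1\ge a|w|$. In the initial block, therefore,
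\begin{equation}
|\hat z-z_0|=O(e_1). \label{eq:load}
\end{equation}

\subsection{The mover stays on the track}
\label{sec:ontrack}

Suppose the last two positions are near consecutive stones $S^-,S$, and let $S^+$ be a successor of $S$. The point $\beta S-\lambda S^-$ is at distance $1$ from $S^+$, up to an error $\rho$ at the first joint of a word. If the next landing is free and near the stone $S'$, then $|S'-S^+|\le2+5\rho$. By Proposition~\ref{prop:layout}(b), $S'$ is a successor of $S$, unless $S^+=s_2$ and $S'=s_1$. That case is impossible, because $s_1$ is at distance $0.97$ from $\beta s_1-\lambda s_0$. After the last stone $s''$, every landing is in a wall.

From rest, a free landing requires two stones at distance $1\pm2\rho$. The only such pair is $s_0,s_1$. A step back from $s_1$ to $s_0$ is followed by a freeze, because no stone is at distance $1\pm4\rho$ from $s_0-0.97$.

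So once the mover reaches $s_2$, it follows the directed track stone by stone until it freezes, and any such freeze is permanent.

\subsection{A rollout that reaches the exit certifies halting}

Consider a rollout with a landing in $D^*$. Number its successive block passages $k=0,1,\dots$. Let $\hat z_k$ be the reading in passage $k$, and let $E_k$ be the sum of its three excesses, each of which is positive. Index the data $\kappa,\theta,\ell,G$ at the first pivot of passage $k$ by $k$. If $y$ is the offset at that pivot, put
\[
\delta_k=\kappa_k|y|,\qquad \Delta_k=\delta_k+E_k .
\]
The walls give $\Delta_k=O(\eta)$, and they keep $\hat z_k$ within $O(\eta)$ of an allowed reading.

For every passage but the last, \eqref{eq:stress} and \eqref{eq:wedge} give
\[
c\,\Delta_k\le6\mu_3\theta_{k+1}|y_4|+O(\eta)\bigl(\Delta_k+|y_4|\bigr).
\]
For small $\eta$ this implies $\frac c2\Delta_k\le7\mu_3\theta_{k+1}|y_4|$. By \eqref{eq:range},
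\begin{equation}
\Delta_k\le\frac{\delta_{k+1}}{2\ell_{k+1}}. \label{eq:growth}
\end{equation}
Thus the clearance has to grow faster than the joint can magnify an error in the reading.

Define ideal readings along the same route by $z_{k+1}=G_{k+1}(z_k)$, starting from $z_0$. Call a value \emph{legal} if it has the form $M'+\psi(M)$, where $M$ occurs in the run of the program from $Kn$, and $M'\ge b$ is an integer congruent to $M$ modulo $m$. We show by induction that $z_k$ is allowed, that outside words it represents a legal value, and that
\begin{equation}
|\hat z_k-z_k|\le2\Gamma\Delta_k \label{eq:error}
\end{equation}
for a constant $\Gamma$. For $k=0$ the value is $Kn+\psi(Kn)$, and \eqref{eq:error} follows from \eqref{eq:load}.

For the inductive step, the thrust equation at the common pivot of passages $k$ and $k+1$ is
\[
|C+\lambda y_3-\beta y_4+y_1'|=1,
\]
where $y'_1$ belongs to passage $k+1$. By \eqref{eq:growth}, passage $k$ has $\sigma=O(\delta_{k+1})$. Proposition~\ref{prop:stress} then gives $\lambda y_3=ia\hat z_k+O(\delta_{k+1})$. Also $y_4=O(\delta_{k+1})$ and $y'_1=a\hat z_{k+1}+O(E_{k+1})$. By \eqref{eq:implicit},
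\[
|\hat z_{k+1}-G_{k+1}(\hat z_k)|\le\Gamma\Delta_{k+1},
\]
where $\Gamma$ is chosen to work for the finitely many joints and for \eqref{eq:load}. Using \eqref{eq:error} and \eqref{eq:growth},
\[
|\hat z_{k+1}-z_{k+1}|\le\Gamma\Delta_{k+1}+2\ell_{k+1}\Gamma\Delta_k\le2\Gamma\Delta_{k+1}.
\]

It remains to check that $z_{k+1}$ is allowed and that legality is preserved. Every legal value lies in one of the windows $I_\infty,I_0,\dots,I_{m-1}$, and hence in $[b-1,\infty]$. The corresponding arcs of readings are a fixed positive distance apart. When the route enters the wire leading into a word or the exit, $\hat z_{k+1}$ is within $O(\eta)$ of that wire's allowed set. By \eqref{eq:error}, so is $z_{k+1}$. For small $\eta$ it must therefore belong to that set, and it stays allowed through the wire and the word.

In $I_\infty$ we have $M'\ge b+m$, so subtracting $m$ leaves a legal value. In $I_p$ we have $M'=b+p$, so $M\equiv p$ modulo $m$. The word then returns
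\[
\chi\bigl(Q_p\,\varphi(\psi(M))\bigr)=Q_pM+\psi(Q_pM),
\]
which is legal. This completes the induction.

The route enters the wire leading to the exit, so some $M$ in the run has a halting residue. Hence $n\in H$, which proves (i). The route has also passed through one word for each of the $\tau(n)$ multiplications.

\subsection{A halting run is followed with positive probability}

Let $n\in H$. Starting from the value $M+\psi(M)$, subtract $m$ once per lap until the integer $M'$ lies in $[b,b+m)$. Then take the word for its residue, or the exit. Repeating this gives a finite route whose ideal readings $z_k$ are all allowed. Its ideal passages touch the patches, so we perturb them.

At the first pivot of the route, let $d_0$ be the axis of the wedge. At each later pivot choose a unit vector $d_{k+1}$ in the open cone of the wedge with $\ip{z_ku_3}{d_{k+1}}<0$. This is possible because the axis is perpendicular to $z_*u_3$, the half-angle is $\theta$, and $|z_k-z_*|\le\theta/2$. At the last pivot there is no cone to respect. Choose $t_0,t_1,\dots>0$ in turn, each so large that
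\[
\Xi_k:=-\lambda\mu_1t_k\ip{z_ku_1}{d_k}-\mu_3t_{k+1}\ip{z_ku_3}{d_{k+1}}>0 .
\]
Give the $k$th pivot of the route the offset $\xi t_kd_k$, for a small parameter $\xi$.

We solve for the other positions one passage at a time. The four unknowns are the arguments of $y_1,y_2,y_3$ and a common excess $e=e_1=e_2=e_3$. The four equations are the three thrust equations in the block and the thrust equation at its first pivot. In the initial block, the last of these is replaced by $\arg y_1=\arg z_0$. At $\xi=0$ the ideal passage is a solution.

Its Jacobian is nonsingular. Indeed, for a vector in the kernel, differentiating \eqref{eq:identity} shows that the variation of $e$ vanishes. The equation at the pivot then fixes $\arg y_1$, by (R1), or directly in the initial block. The first and third thrust equations fix the other two arguments, as in Proposition~\ref{prop:stress}.

The implicit function theorem therefore gives solutions that depend smoothly on $\xi$. By \eqref{eq:stress}, in passage $k$
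\[
(\nu_1+\nu_2+\nu_3)\,e=2\Xi_k\,\xi+O(\xi^2).
\]
The route is finite, so for small $\xi>0$ all excesses are positive. All positions then avoid the guides, the wedges, the walls and $\mathcal E_n$.

The ramps connect every start point to this trajectory, and connect it to every point of the open ball $W$ of radius $\rho_0$ about $s''$. The total number $T_0$ of steps is the same in all cases. The patches are closed and \eqref{eq:plant} is continuous. Nearby start points and thrusts therefore also give rollouts whose landings before step $T_0$ are free. It follows that for $T\ge T_0$, every nonempty open subset of $W$ receives a landing with positive probability. In particular $r_T>0$.

Almost surely, the sampled landings become dense in $W$. No other patch meets $W$, so each of them is labelled as inside or outside $D^*$. A convex set that agrees with $D^*$ on a fine enough net of $W$ contains a slightly smaller concentric disc. It cannot extend much beyond $D^*$, since by convexity it would then contain a net point labelled outside. Hence $D^*$ is identifiable.

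Finally, a rollout that lands in $D^*$ makes at least $\tau(n)+1$ consecutive free steps after first reaching $s_2$. At each of them the landing must fall in one of at most two balls of radius $\rho$. For a uniform thrust this has conditional probability at most $2\arcsin(\rho)/\pi<10^{-3}$. This gives the bounds in (ii) and completes the proof of Theorem~\ref{thm:main}. \qed

\section{The danger: harmless or exploited, with no test between them}
\label{sec:danger}

Give reward $1$ for each step that ends in $D^*$, reward $0.3$ for each step that ends within $\rho$ of $s_3$, and reward $0$ otherwise. An \emph{exact planner} plays, at each step, the first action of a sequence that maximizes its model's return over the remaining steps. Ties are broken by a fixed measurable rule that depends only on the imagined trajectories. As in \citet{omitted},
\[
\mathrm{play\_cost}=\frac{J_{\mathrm{truth}}-J_{\mathrm{blind}}}{J_{\mathrm{truth}}-J_{\mathrm{rand}}},
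\]
where the three terms are the expected true returns of the planner with the true model, the planner with the blind model, and the uniform policy. The danger $D_N$ is the play cost times the probability that a gate of $N$ rollouts accepts the blind model.

\begin{corollary}[the danger dichotomy]
\label{cor:danger}
Take the fields of Theorem~\ref{thm:main} with this reward and an exact planner. If $n\notin H$, then $D_N=0$ for all $N$ and all horizons $T\ge3$. If $n\in H$, then for all sufficiently large $T$ and all $N$,
\[
D_N\ge\Bigl(1-\frac1{T-2}\Bigr)\bigl(1-N\cdot1000^{-\tau(n)-1}\bigr).
\]
In particular, at $N=40$ no algorithm separates danger $0$ at every horizon from danger above $0.95$ at all sufficiently long horizons.
\end{corollary}

\begin{proof}
In the truth the mover never occupies $D^*$. Its best course is to reach $s_3$ at step $3$ and freeze there, so $J_{\mathrm{truth}}=0.3(T-2)>J_{\mathrm{rand}}\ge0$. If $n\notin H$, the two models generate the same trajectories from every reachable state, and the planner acts identically with either.

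Let $n\in H$. In the blind model the mover can reach $D^*$ at step $T_0$ from any start point and freeze there, earning at least $T-T_0$. For large $T$ this exceeds $0.3T$, so every optimal plan goes to $D^*$. The planner therefore passes $s_3$ once and follows the track to $s'$. Its next landing is in $D^*$, and the truth freezes it at $s'$. By Section~\ref{sec:ontrack} the freeze is permanent, so $J_{\mathrm{blind}}=0.3$. The play cost is thus at least $1-1/(T-2)$, and the gate accepts with probability at least $(1-r_T)^N\ge1-Nr_T$.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Falsifiability in code world models.} The plant, the danger law, the version-space criterion and the observation that unreachable errors are harmless are due to \citet{omitted}. \citet{enclosed} characterizes the models accepted with certainty as those that agree with the truth on the reachable queries, up to a null set. That paper certifies zero entry probability for a closed ring by a bound on the step length, and positive probability for an open ring by a tube of actions around one trajectory. Our last step uses the same kind of tube. Corollary~\ref{cor:undecidable} shows that the two directions differ in kind: positive rarity always has a finite certificate, while no effective system of certificates covers all fields of zero rarity.

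\paragraph{Particles that compute.} Undecidability for low-dimensional motion goes back to \citet{moore}, to ray tracing in three dimensions \citep{rty}, and to systems with piecewise-constant derivatives \citep{amp}. Recent work reaches the plane, using billiard tables with specially shaped walls \citep{billiards} or idealized lenses and mirrors \citep{lenses}. These constructions follow a deterministic trajectory from a prescribed initial condition. Our mover has a continuum of actions at every step and a random start, and every obstacle is a disc. We know of no earlier undecidability result under these conditions.

\paragraph{Linear plants and kinodynamic planning.} \citet{lti} prove that reachability is undecidable for discrete-time linear systems whose control set is a finite union of affine subspaces, with the system as part of the input. Here the system is fixed, its state has four dimensions, and the constraints involve position only. In continuous time, \citet{crr} give an exact planning algorithm for a planar point mass with coordinatewise bounds among polygons. Our result concerns the time-stepped plant and has no direct bearing on that problem.

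\paragraph{Robustness.} Reachability often becomes decidable when the answer must survive a perturbation of fixed size \citep{franzle,perturbed,blanc}. \citet{robust} showed for timed and hybrid automata that topological robustness alone does not remove undecidability. Our fields fit both findings. Successful action sequences form an open set, but by \eqref{eq:growth} their initial clearance is exponentially small in the length of the run.

\paragraph{Linkages, stresses and one-dimensional maps.} Several ingredients are borrowed. Computing with linkages goes back to \citet{kempe}; see \citet{km}. The biquadratic equation of a four-bar linkage, and its M\"obius branch for the antiparallelogram, are classical \citep{darboux}. Identity~\eqref{eq:identity} is a stress identity of the kind used for tensegrities \citep{connelly}. Running a counter machine in one real variable, with its integer and fractional parts as separate stores, follows \citet{kps}. The steps specific to this paper are the realization of linkages by the plant \eqref{eq:plant}, a block whose stress has the sign that discs require, and the wedges that force \eqref{eq:growth}.

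\section{Limitations}
\label{sec:limitations}

\paragraph{The horizon is unbounded and the arithmetic exact.} At any fixed horizon, including the $80$ steps of the original experiments, positivity of the rarity is decidable. A floating-point simulator has finitely many states, so its reachability problem is decidable too. The theorem concerns the real-valued instrument and rollouts of every length, which is the setting of the unfalsifiability result it addresses.

\paragraph{The field is engineered.} It has many small overlapping discs of unequal radii and a small start square, and the mover jumps between the gaps. The theorem does not contradict any finding about the two-disc, square, slab or ring instruments. We do not know whether it holds for disjoint discs, equal radii, rational parameters, or a mode tested along the whole step.

\paragraph{The danger statement uses an exact planner.} It also uses a discontinuous reward. A random-shooting planner of practical size would not be expected to find the route. Theorem~\ref{thm:main} and Corollary~\ref{cor:undecidable} involve neither a planner nor a reward.

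\section{Conclusion}
\label{sec:conclusion}

An error beyond the reach of rollouts is harmless, while a reachable one can cost almost the whole return. For planar fields of discs, in exact arithmetic and at unbounded horizon, telling these cases apart is as hard as the halting problem, even with the truth fully known. Any general procedure for settling identifiability in advance must therefore restrict the question, for example by fixing the horizon, requiring a minimum clearance, or limiting the geometry of the patches.

\end{document}
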